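\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,thmtools,thm-restate,hyperref}
\usepackage[ruled,vlined]{algorithm2e}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\NP}{\mathsf{NP}}
\newcommand{\DTIME}{\mathsf{DTIME}}
\newcommand{\SigmaTwo}{\Sigma_2^{\mathsf p}}
\newcommand{\PiTwo}{\Pi_2^{\mathsf p}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\OHS}{\textsc{Opt\-Half\-Sparsifier}}
\newcommand{\EOHS}{\textsc{Excess\-OHS}}
\newcommand{\NAE}{\textsc{NAE-3SAT}}

\title{On the Hardness of Approximating the Excess\\ of One-Sided Code Sparsifiers}
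\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-sided $\frac12$-sparsifier of a binary linear code is a set of coordinates that carries at least half the weight of every codeword. If the code has length $n$, dimension $k$ and no identically zero coordinate, then every such set has size at least $n/2$, and Oveis Gharan and Sahami proved that size $n/2+O(\sqrt{kn})$ is attainable. Grigorescu and Moayyedi showed that finding a smallest one is NP-hard under Turing reductions.

We show that the problem remains hard when the excess over $n/2$ is only to be approximated within a factor $n^{1/2-\epsilon}$. For every small constant $\epsilon>0$, it is NP-hard under Karp reductions to distinguish optimum at most $n/2+n^{\epsilon}$ from optimum at least $n/2+n^{1/2-\epsilon}$, even when $k\le(1+\epsilon)\log_2 n$. For $k=\Theta(n^\delta)$, with any fixed rational $\delta\in(0,1)$, it is $\SigmaTwo$-hard to distinguish $n/2+k$ from $n/2+n^{-\epsilon}\sqrt{kn}$. The exponent $1/2$ is optimal: a randomized polynomial-time algorithm approximates the excess within a factor $O(\sqrt n\log n)$.
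\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\calC\subseteq\FF_2^n$ be a linear code of dimension $k$. A set $S\subseteq[n]$ is a \emph{one-sided $\frac12$-sparsifier} of $\calC$, or simply a \emph{sparsifier}, if $\wt(c_S)\ge\frac12\wt(c)$ for all $c\in\calC$. Here $\wt$ is the Hamming weight and $c_S$ is the restriction of $c$ to $S$. We write $\opt(\calC)$ for the least size of a sparsifier. A coordinate on which all codewords vanish is of no use to a sparsifier, and we assume throughout that such coordinates have been deleted.

Code sparsification originates in the work of Khanna, Putterman and Sudan~\cite{KPS}, who considered weighted two-sided sparsifiers. The unweighted one-sided version is due to Oveis Gharan and Sahami~\cite{GS}, whose counting argument gives the upper bound in
\begin{equation}\label{eq:window}
 \frac n2\ \le\ \opt(\calC)\ \le\ \frac n2+O(\sqrt{kn}).
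\end{equation}
The lower bound follows by averaging over the codewords. Grigorescu and Moayyedi~\cite{GM} introduced the problem $\OHS$ of finding a sparsifier of size exactly $\opt(\calC)$. Their main theorem is that it is $\NP$-hard, by a Turing reduction from the nearest codeword problem.

Sparsification is mainly of interest when $k$ is much smaller than $n$. In that range \eqref{eq:window} determines both $|S|$ and $n-|S|$ for an optimal $S$ up to a factor $1+o(1)$. What is left to optimize is the \emph{excess} $|S|-n/2$, which leads to the following problem.

\begin{quote}
\underline{$\gamma$-Approximate Minimum Excess Problem ($\EOHS_\gamma$)}\\
\textbf{Instance:} A generator matrix of a code $\calC\subseteq\FF_2^n$ with no identically zero coordinate.\\
\textbf{Output:} A set $S\subseteq[n]$ satisfying:
\begin{itemize}
\item (Feasibility) $S$ is a sparsifier of $\calC$;
\item (Approximate Optimality) $|S|-n/2\le\gamma\cdot(\opt(\calC)-n/2)$.
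\end{itemize}
\end{quote}

The case $\gamma=1$ is $\OHS$. We prove that it is hard even to tell, up to factors $n^\epsilon$ in the excess, at which end of the interval \eqref{eq:window} the optimum lies. This is so for codes small enough that all their codewords can be listed. Logarithms are to base two.

\begin{restatable}[Hardness in Logarithmic Dimension]{theorem}{thmlog}\label{thm:log}
Fix $\epsilon\in(0,1/4)$. For codes of dimension $k\le(1+\epsilon)\log n$, it is $\NP$-hard under deterministic Karp reductions to distinguish between:
\begin{itemize}
\item (YES) $\opt(\calC)\le n/2+n^{\epsilon}$;
\item (NO) $\opt(\calC)\ge n/2+n^{1/2-\epsilon}$.
\end{itemize}
\end{restatable}

In polynomial dimension the gap problem is hard for the second level of the polynomial hierarchy.

\begin{restatable}[Hardness in Polynomial Dimension]{theorem}{thmpoly}\label{thm:poly}
Fix a rational $\delta\in(0,1)$ and $\epsilon\in(0,(1-\delta)/2)$. For codes with $n^\delta\le k\le2n^\delta$, it is $\SigmaTwo$-hard under deterministic Karp reductions to distinguish between:
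\begin{itemize}
\item (YES) $\opt(\calC)\le n/2+k$;
\item (NO) $\opt(\calC)\ge n/2+n^{-\epsilon}\sqrt{kn}$.
\end{itemize}
\end{restatable}

By \eqref{eq:window}, the excess in the last NO case is within $O(n^\epsilon)$ of the largest possible. Adding a simple sampling algorithm, we determine the exponent of the best approximation factor.

\begin{restatable}[Approximability of the Excess]{theorem}{thmapprox}\label{thm:approx}
The problem $\EOHS_\gamma$ is:
\begin{enumerate}
\item $\SigmaTwo$-hard, by a reduction making one query, for $\gamma=n^{1/2-\epsilon}$ with any constant $\epsilon\in(0,1/2]$;
\item not solvable in deterministic polynomial time for $\gamma=\max\{1,\sqrt n/\log^c n\}$ with some constant $c$, assuming $\NP\nsubseteq\bigcap_{\delta>0}\DTIME(2^{n^\delta})$;
\item solvable in randomized polynomial time, with success probability at least $2/3$, for $\gamma=8\sqrt n\log(n+1)$.
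\end{enumerate}
\end{restatable}

Under the assumption in part 2, we also show that the exact problem needs time doubly exponential in $k$ (Corollary~\ref{cor:param}).

The closest earlier results concern the covering radius $\rho(\calC)$, the largest distance from a vector to $\calC$. The description of sparsifiers by cosets in \cite{GS,GM} amounts to the identity $\opt(\calC)=n-\rho(\calC)$. Thus $\SigmaTwo$-hardness of the \emph{exact} problem already follows from a theorem of McLoughlin~\cite{McL}. Guruswami, Micciancio and Regev~\cite{GMR} proved that approximating $\rho$ is $\NP$-hard within every constant factor and $\PiTwo$-hard within some constant factor, and that factor $2$ is in $\mathsf{AM}$. Battaglioni and Marinelli~\cite{BM} recently obtained a constant gap for sparse parity-check matrices. The approximation statements in \cite[Theorem~2]{GM} are also relative to $\rho$, as they measure the complement of $S$; we neither use nor extend them. In Theorems~\ref{thm:log} and~\ref{thm:poly} we have $\rho=(1/2-o(1))n$ in both cases, and the gap is in $n/2-\rho$. We know of no earlier polynomial gap for this quantity, and of no earlier $\NP$-hardness result in logarithmic dimension. Our statements are modelled on the theorem of Charikar, Newman and Nikolov~\cite{CNN} that discrepancy zero is $\NP$-hard to distinguish from discrepancy $\Omega(\sqrt n)$. Like them, we start our $\NP$-hardness proof from a set splitting problem.

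The proofs view twice the optimal excess as the least mass of a nonnegative function whose Fourier coefficients are constrained by the code. We repeat a small pattern of constraints along an auxiliary space of size $Q$, which multiplies the length by about $Q$. A solution of the pattern can be placed over one point of that space, and then its mass is independent of $Q$. Conversely, any solution of mass well below $\sqrt Q$ splits into slices that together obey the constraints in a mean-square sense. The main work is to design a pattern for which this weak information forces the slices to be close to multiples of translates of one fixed shape. A witness can then be read off from a slice. The resulting codes have repeated coordinates, and the proofs make use of this.

\subsection{Preliminaries}\label{sec:prelims}

All spaces below are of the form $\FF_2^d$. For $g,u$ in such a space $G$, let $\chi_g(u)=(-1)^{\langle g,u\rangle}$. For $f:G\to\mathbb R$, put
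\[
 \widehat f(g)=\sum_u f(u)\chi_g(u),\qquad \|f\|^2=\sum_u f(u)^2,\qquad \|f\|_1=\sum_u|f(u)|.
\]
Parseval's identity reads $\sum_g\widehat f(g)^2=|G|\,\|f\|^2$. A \emph{measure} is a nonnegative function $\mu$, and its \emph{mass} is $\widehat\mu(0)$. A measure $\mu$ on $G\times Y$ has \emph{slices} $\mu_y=\mu(\cdot,y)$, and Parseval's identity on $Y$ gives
\begin{equation}\label{eq:slices}
 \sum_{y\in Y}\widehat{\mu_y}(g)^2=\frac1{|Y|}\sum_{\beta\in Y}\widehat\mu(g,\beta)^2 .
\end{equation}

We specify a code by the nonzero \emph{rows} $g_1,\dots,g_n\in G$ of a generator matrix. Its codewords are $c(u)=(\langle g_i,u\rangle)_{i\in[n]}$ for $u\in G$, so $k\le\dim G$. Up to the order of coordinates, the code is determined by the \emph{multiplicities} $m(g)=|\{i:g_i=g\}|$. Sloane~\cite{Slo} studied the covering radius from this point of view. We write
\[
 \Delta(\calC)=2\opt(\calC)-n
 \qquad\text{and}\qquad
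 I(m)=\{-m,-m+2,\dots,m\}.
\]
Thus $\Delta$ is twice the optimal excess, and $I(m)$ is the set of possible sums of $m$ signs. We take the sign of $0$ to be $+1$.

Our reductions start from two classical problems. Neither has a gap, and we do not need the PCP theorem.

\begin{theorem}[\cite{Lov,McL}]\label{thm:known}
\leavevmode
\begin{enumerate}
\item Monotone $\NAE$ is $\NP$-complete: given clauses of three variables each, decide whether some $\pm1$ assignment is nonconstant on every clause.
\item Given a binary linear code $\calC$ and an integer $r$, deciding whether $\rho(\calC)\le r$ is $\PiTwo$-complete.
\end{enumerate}
\end{theorem}

\subsection{Organization}
Section~\ref{sec:structure} translates sparsifiers into measures, defines our gadget, and proves a structure theorem for it. Section~\ref{sec:main} applies that theorem in two reductions and then gives the algorithm.

\section{Measures of Small Mass}\label{sec:structure}

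Call a measure $\mu$ on $G$ \emph{admissible} for a code with multiplicities $m$ if $\widehat\mu(g)\in I(m(g))$ for all $g\ne0$. For $s\in\{\pm1\}^n$ let $F_s=\sum_i s_i\chi_{g_i}$. The displayed equalities in the next lemma restate the coset description of \cite{GS,GM}.

\begin{lemma}\label{lem:measure}
We have
\[
 \Delta(\calC)=\min_s\max_u F_s(u)=n-2\rho(\calC),
\]
and this number is the least mass of an admissible measure.
\end{lemma}
\begin{proof}
Identify $s$ with $S=\{i:s_i=1\}$. Then $F_s(0)=2|S|-n$ and
\[
 F_s(0)-F_s(u)=4\wt(c(u)_S)-2\wt(c(u)).
\]
So $S$ is a sparsifier exactly when $F_s$ is maximized at $0$. Replacing every $s_i$ by $s_i\chi_{g_i}(u)$ translates $F_s$ by $u$, so any maximum can be moved to $0$. This proves the first equality. The second holds because $(n-F_s(u))/2$ is the distance from $c(u)$ to the indicator vector of $[n]\setminus S$.

If $D=\max F_s$, then $(D-F_s)/|G|$ is an admissible measure of mass $D$. Conversely, for an admissible $\mu$, choose signs with $\sum_{i:g_i=g}s_i=-\widehat\mu(g)$ for all $g\neq0$. Fourier inversion gives $F_s=\widehat\mu(0)-|G|\mu\le\widehat\mu(0)$.
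\end{proof}

In particular, $\Delta$ is an integer between $0$ and $n$, it is additive under direct sums, and $\Delta(\FF_2^n)=n$.

\begin{definition}\label{def:gadget}
A \textbf{gadget} of size $L\ge6$ consists of:
\begin{itemize}
\item a set $A=\{a_1,\dots,a_L\}$ of \emph{addresses}, any six of which are linearly independent, in a space $Z$ with $|Z|\le L^{10}$;
\item \emph{labels} $\xi_1,\dots,\xi_L$ in a space $X$, which may be zero or repeated;
\item a set $\calF\subseteq Z\times(X\setminus\{0\})$ of \emph{forbidden frequencies}.
\end{itemize}
\end{definition}

Addresses can be found greedily in polynomial time in a space with $L^5<|Z|\le2L^5$: at each step, at most $L^5$ vectors are sums of five or fewer earlier addresses.

Given a gadget, let $J_\xi=\{j:\xi_j=\xi\}$. Fix distinct \emph{tags} $\tau_1,\dots,\tau_L$ in $V=\FF_2^{1+\lceil\log L\rceil}$, all with first coordinate $1$. The \emph{pattern} of the gadget is the function $m$ on $G=Z\times X\times V$ given, for $\alpha\in Z$, by
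\begin{align*}
 m(\alpha,0,0)&=|\widehat{\one_A}(\alpha)|,\\
 m(\alpha,\xi,0)&=|J_\xi| &&\text{if $\xi\ne0$ and $(\alpha,\xi)\notin\calF$},\\
 m(\alpha,\xi,\tau_j)&=1 &&\text{if $\xi\in\{0,\xi_j\}$},
\end{align*}
and equal to zero elsewhere. Note that $m(0)=L$ and $\sum_g m(g)\le4L|Z|$.

The intended solutions are indexed by signs $\sigma\in\{\pm1\}^L$. Put $\kappa_j=1+\sigma_j\chi_{\xi_j}$ if $\xi_j\ne0$, and $\kappa_j=1$ otherwise. Define the measure
\[
 \nu_\sigma(z,x,v)=\frac1{|X||V|}\sum_{j=1}^L\one[z=a_j]\,\kappa_j(x)\,\bigl(1+\chi_{\tau_j}(v)\bigr).
\]
Its Fourier coefficient is $\widehat{\one_A}(\alpha)$ at $(\alpha,0,0)$, and is $\pm1$ at $(\alpha,\xi,\tau_j)$ for $\xi\in\{0,\xi_j\}$. For $\xi\neq0$,
\begin{equation}\label{eq:coeff}
 \widehat{\nu_\sigma}(\alpha,\xi,0)=\sum_{j\in J_\xi}\sigma_j\chi_\alpha(a_j).
\end{equation}
All other coefficients vanish. Call $\sigma$ \emph{compatible} if \eqref{eq:coeff} is zero for all $(\alpha,\xi)\in\calF$. Comparing with the pattern, we see that
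\begin{equation}\label{eq:complete}
 \sigma\text{ compatible}\quad\Longrightarrow\quad\widehat{\nu_\sigma}(g)\in I(m(g))\ \text{ for all }g\in G.
\end{equation}

For soundness we will only have the following mean-square information.

\begin{definition}
Let $0\le\eta\le1$. A finite family $(\mu_y)$ of measures on $G$ is an \textbf{$\eta$-solution} of the gadget if $E(g)=\sum_y\widehat{\mu_y}(g)^2$ satisfies
\[
 E(0)\le L^2+\eta,\qquad E(g)\le m(g)^2\ \text{ for }g\ne0,\qquad E(g)=1\ \text{ whenever }m(g)=1.
\]
\end{definition}

For such a family, define functions on $Z$ by
\[
 f_{\xi,y}(z)=\sum_{x,v}\mu_y(z,x,v)\chi_\xi(x),\qquad p_y=f_{0,y}.
\]
Then $|f_{\xi,y}|\le p_y$ pointwise and $\widehat{f_{\xi,y}}(\alpha)=\widehat{\mu_y}(\alpha,\xi,0)$. In particular,
\begin{equation}\label{eq:forbidden}
 \widehat{f_{\xi,y}}(\alpha)=0\qquad\text{for all $(\alpha,\xi)\in\calF$ and all $y$}.
\end{equation}

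We call a quantity \emph{negligible} if its absolute value is at most $L^{B}\eta^{b}$ for absolute constants $B,b>0$. These constants never depend on $X$ or on the number of measures in the family. Negligible quantities remain negligible under addition, square roots, and multiplication by $L^{O(1)}$, which includes multiplication by $|Z|$.

\begin{theorem}\label{thm:structure}
Every $\eta$-solution has the following properties.
\begin{enumerate}
\item $L\le\sum_y\|p_y\|^2\le L+\eta$, and $\sum_y\|f_{\xi,y}\|^2\ge|J_\xi|-\eta$ for every $\xi\ne0$.
\item One can write $p_y=c_y\one_{A+b_y}+e_y$, with $c_y\ge0$ and $b_y\in Z$, so that $\sum_y\|e_y\|^2$ and $\sum_yc_y^2-1$ are negligible.
\end{enumerate}
\end{theorem}

The proof uses two lemmas. Lemma~\ref{lem:energy} gives part 1 and determines the total autocorrelation of the $p_y$, by a positivity argument of the kind used in Delsarte's method~\cite{Del}. Lemma~\ref{lem:clique} describes the sets whose differences agree with that autocorrelation.

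\begin{lemma}\label{lem:energy}
Part 1 of Theorem~\ref{thm:structure} holds. Moreover, $R(d)=\sum_y\sum_zp_y(z)p_y(z+d)$ satisfies
\[
 \sum_{d\in Z}\Bigl|R(d)-|A\cap(A+d)|\Bigr|\le2\eta .
\]
\end{lemma}
\begin{proof}
For a measure $\mu$ on $G$, a subspace $W$ and a vector $h$, we have
\[
 \sum_{g\in h+W}\widehat\mu(g)^2=|W|\sum_{u,u':\,u+u'\in W^\perp}\mu(u)\mu(u')\chi_h(u+u').
\]
As $\mu\ge0$, this is largest for $h=0$. Summing over the family gives
\begin{equation}\label{eq:coset}
 \sum_{g\in W}E(g)\ge\sum_{g\in h+W}E(g).
\end{equation}
Let $V_0\subseteq V$ be the hyperplane of vectors with first coordinate $0$. Apply \eqref{eq:coset} with $h=(0,0,\tau_1)$, first to $W=Z\times\{0\}\times V_0$ and then to $W=Z\times\{0,\xi\}\times V_0$. On the left, only frequencies with $V$-component zero contribute. On the right there are respectively $L|Z|$ and $(L+|J_\xi|)|Z|$ frequencies with $E=1$. By Parseval's identity,
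\[
 \sum_y\|p_y\|^2\ge L,\qquad \sum_y\bigl(\|p_y\|^2+\|f_{\xi,y}\|^2\bigr)\ge L+|J_\xi| .
\]

Now let $w(\alpha)=E(\alpha,0,0)-\widehat{\one_A}(\alpha)^2$. By definition $w(0)\le\eta$, and $w(\alpha)\le0$ for $\alpha\ne0$. Hence
\[
 0\le|Z|\Bigl(\sum_y\|p_y\|^2-L\Bigr)=\sum_\alpha w(\alpha)\le\eta .
\]
This gives $\sum_y\|p_y\|^2\le L+\eta$, and part 1 follows. It also gives $\sum_\alpha|w(\alpha)|\le2\eta$, since the sum of the $w(\alpha)$ is nonnegative and their positive part is at most $\eta$. Finally, $w$ is the Fourier transform of $d\mapsto R(d)-|A\cap(A+d)|$. By inversion, that function is bounded in absolute value by $2\eta/|Z|$.
\end{proof}

Call $T\subseteq Z$ a \emph{clique} if $z+z'\in A+A$ for all $z,z'\in T$.

\begin{lemma}\label{lem:clique}
A clique with at least five elements is contained in a translate of $A$.
\end{lemma}
\begin{proof}
Fix $z_0$ in the clique. Each other element is $z_0+a_i+a_j$ for a pair $\{i,j\}$, and different elements have different pairs. Two disjoint pairs would put a sum of four distinct addresses in $A+A$, giving a nontrivial relation among at most six addresses. So we have at least four pairwise intersecting pairs. Such pairs share an index $i$, and the clique lies in $z_0+a_i+A$.
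\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Only part 2 remains. We first restrict each $p_y$ to a clique, in the spirit of Motzkin and Straus~\cite{MS}. Scan $Z$ in nonincreasing order of $p_y$, and keep a point if it forms a clique with the points already kept. Write $p_y=q_y+r_y$, where $q_y$ is the restriction to the kept points. For every discarded $z$ there is a kept $z'$ with $z+z'\notin A+A$ and $p_y(z)^2\le p_y(z)p_y(z')$. By Lemma~\ref{lem:energy},
\[
 \sum_y\|r_y\|^2\le\sum_{d\notin A+A}R(d)\le2\eta .
\]
The same lemma shows that $\sum_y\|p_y\|_1^2=\sum_dR(d)$ is within $2\eta$ of $L^2$. We have $\|q_y\|\le\|p_y\|$ and $\|q_y\|_1^2\ge\|p_y\|_1^2-2\|p_y\|_1\|r_y\|_1$. Part 1 and Cauchy--Schwarz therefore give
\begin{equation}\label{eq:defect}
 \sum_y\bigl(L\|q_y\|^2-\|q_y\|_1^2\bigr)\le(L+2)\eta+2\sqrt{L^2+2\eta}\,\sqrt{2|Z|\eta},
\end{equation}
and the right side is negligible.

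If $q_y$ is supported in a translate $A+b_y$, put $c_y=\|q_y\|_1/L$. Then
\[
 L\|q_y\|^2-\|q_y\|_1^2=L\|q_y-c_y\one_{A+b_y}\|^2 .
\]
Otherwise its support has at most four points by Lemma~\ref{lem:clique}, so $L\|q_y\|^2-\|q_y\|_1^2\ge(L-4)\|q_y\|^2$. In this case put $c_y=0$ and $b_y=0$. Either way, the term for $y$ in \eqref{eq:defect} is at least $\|q_y-c_y\one_{A+b_y}\|^2$. Adding back $r_y$, we find that $\sum_y\|e_y\|^2$ is negligible.

By the triangle inequality, $(L\sum_yc_y^2)^{1/2}$ and $(\sum_y\|p_y\|^2)^{1/2}$ differ by at most $(\sum_y\|e_y\|^2)^{1/2}$. With part 1, this shows that $\sum_yc_y^2-1$ is negligible.
\end{proof}

\section{Sparsifiers of Small Excess (Proof of Main Theorems)}\label{sec:main}

\subsection{Logarithmic dimension}

In the first reduction, the forbidden frequencies require the signs at the addresses to cancel on prescribed blocks.

\begin{lemma}\label{lem:np}
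There is an absolute constant $B\geq1$ with the following property. Given a monotone $\NAE$ instance with $N\ge1$ clauses and a power of two $Q\ge2$, put $L=8N$. In time polynomial in $N$ and $Q$ one can construct a code $\calC$ with $Q\le n\le L^BQ$ and $k\le\log Q+B\log L$ such that:
\begin{itemize}
\item if the instance is satisfiable, then $\Delta(\calC)\le L$;
\item otherwise, $\Delta(\calC)\ge\sqrt Q/L^B$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Three partitions.} Give each clause four slots: one for each of its variables, and one spare. Let $P$ be the set of slots. Let $\pi$ be a permutation of $P$ that cycles through the slots of each variable and fixes the spare slots. Identify $[L]$ with $P\times\{0,1\}$, and partition it in three ways, with the following blocks:
\begin{enumerate}
\item $P'\times\{b\}$, where $P'$ is the set of slots of a clause and $b\in\{0,1\}$;
\item $\{(w,0),(w,1)\}$ for $w\in P$;
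\item $\{(w,0),(\pi(w),1)\}$ for $w\in P$.
\end{enumerate}
A vector $\sigma\in\{\pm1\}^L$ sums to zero on the blocks of the last two partitions exactly when $\sigma_{(w,1)}=-\sigma_{(w,0)}$ and $\sigma_{(\pi(w),0)}=\sigma_{(w,0)}$ for all $w$. Also, three signs can be completed by a fourth to sum to zero exactly when they are not all equal. So the instance is satisfiable if and only if some $\sigma$ sums to zero on every block of all three partitions.

\emph{The code.} Choose $L$ vectors, any six of them independent, in a space $Z_0$ of size at most $2L^5$. In each partition, give the blocks distinct names in $U=\FF_2^{\lceil\log L\rceil}$. The address $a_j\in Z=Z_0\times U^3$ consists of the $j$th chosen vector and the names of the three blocks containing $j$. Then $|Z|\le16L^8\le L^{10}$. Let $X=\FF_2$ and let all labels be $1$. Forbid $(\alpha,1)$ whenever $\alpha$ vanishes outside a single one of the three factors $U$; this includes $\alpha=0$.

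Let $m$ be the pattern of this gadget, and let $Y$ be a space of size $Q$. The code $\calC$ has each nonzero $(g,\beta)\in G\times Y$ as a row with multiplicity $m(g)$. The bounds on $n$, $k$ and the running time are immediate.

\emph{Completeness.} If $\sigma$ sums to zero on every block, then grouping the terms of \eqref{eq:coeff} by blocks shows that $\sigma$ is compatible. The measure $\mu(u,y)=\nu_\sigma(u)\one[y=0]$ has $\widehat\mu(g,\beta)=\widehat{\nu_\sigma}(g)$. It is admissible by \eqref{eq:complete}, and its mass is $L$.

\emph{Soundness.} Suppose the instance is unsatisfiable, and let $\mu$ be an admissible measure of mass $D$. We may assume $D\le\sqrt Q$. By \eqref{eq:slices}, the slices of $\mu$ form an $\eta$-solution with $\eta=D^2/Q$. Apply Theorem~\ref{thm:structure}, and write $f_y=f_{1,y}$. Since $|f_y|\le p_y$,
\[
 \sum_y\bigl\|p_y-|f_y|\bigr\|^2\le\sum_y\bigl(\|p_y\|^2-\|f_y\|^2\bigr)\le2\eta .
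\]
Let $\sigma_{j,y}$ be the sign of $f_y(a_j+b_y)$. Let $\tilde f_y$ take the value $c_y\sigma_{j,y}$ at $a_j+b_y$ and vanish outside $A+b_y$. Then
\[
 \|f_y-\tilde f_y\|=\bigl\||f_y|-c_y\one_{A+b_y}\bigr\|\le\bigl\|p_y-|f_y|\bigr\|+\|e_y\| ,
\]
so $\sum_y\|f_y-\tilde f_y\|^2$ is negligible.

By \eqref{eq:forbidden} and Fourier inversion on $U$, the function $f_y$ sums to zero on every fiber of each of the three projections $Z\to U$. On the other hand, the signs $\sigma_{j,y}$ have a nonzero integer sum on some block. The translated addresses of that block are exactly the points of $A+b_y$ in one such fiber. On this fiber the sum of $\tilde f_y$ has absolute value at least $c_y$, so
\[
 c_y^2\le|Z|\,\|f_y-\tilde f_y\|^2 .
\]
Thus both $\sum_yc_y^2$ and $\sum_yc_y^2-1$ are negligible. This forces $\eta\ge L^{-O(1)}$, that is, $D\ge\sqrt Q/L^{O(1)}$. Lemma~\ref{lem:measure} finishes the proof.
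\end{proof}

\thmlog*
\begin{proof}
Fix an integer $a\ge(2B+1)/\epsilon$, and apply Lemma~\ref{lem:np} with $Q$ the least power of two that is at least $L^a$. The reduction takes polynomial time, and $L^{2B+1}\le n^\epsilon$. Hence $k\le(1+\epsilon)\log n$. For a satisfiable instance the optimal excess is at most $L/2\le n^\epsilon$. For an unsatisfiable one it is at least
\[
 \frac{\sqrt Q}{2L^B}\ge\frac{\sqrt n}{L^{2B+1}}\ge n^{1/2-\epsilon}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:param}
$\OHS$ can be solved in time $2^{2^{O(k)}}n^{O(1)}$. Assuming $\NP\nsubseteq\bigcap_{\delta>0}\DTIME(2^{n^\delta})$, it has no deterministic algorithm running in time $2^{2^{o(k)}}n^{O(1)}$.
\end{corollary}
\begin{proof}
Take a generator matrix with $k$ columns. Whether $S$ is a sparsifier depends only on how many copies of each row it contains. The problem is therefore an integer program with fewer than $2^k$ variables and $O(2^k)$ constraints. Kannan's algorithm~\cite{Kan} solves a program with $p$ variables in time $p^{O(p)}$ times a polynomial in the input size, which gives the upper bound. The codes in the preceding proof have $k=O(\log N)$ and $n=N^{O(1)}$. So an algorithm with the smaller running time would decide monotone $\NAE$ in time $2^{N^{o(1)}}$.
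\end{proof}

\subsection{Polynomial dimension}

The second reduction amplifies the exact sparsifier problem itself. Each coordinate of the given code receives two addresses, which store its sign. A separate allowance of mass then has to cancel the resulting signed sum of characters, and this is possible only if the maximum of that sum is small.

\begin{lemma}\label{lem:amplify}
There is an absolute constant $B\geq1$ with the following property. Let $\calC_0$ be a code of length $N\ge2$ with pairwise distinct rows, let $0\le t\le N$ be an integer, and let $Q\ge2$ be a power of two. In time polynomial in the size of $\calC_0$ and in $Q$ one can construct a code $\calC$ with $Q\le n\le N^BQ$ and $k\le N+\log Q+B\log N$ such that:
\begin{itemize}
\item if $\Delta(\calC_0)\le t$, then $\Delta(\calC)\le10N$;
\item otherwise, $\Delta(\calC)>\sqrt Q$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{The code.} Let $h_1,\dots,h_N\in X$ be the rows of $\calC_0$, where we may assume $\dim X\le N$. Take $L=8N$ addresses. Assign labels $\xi_{2i-1}=\xi_{2i}=h_i$ for $i\le N$, and $\xi_j=0$ for $j>2N$. Put $d_i=a_{2i-1}+a_{2i}$, and forbid $(\alpha,h_i)$ whenever $\langle\alpha,d_i\rangle=1$. Let $m$ be the pattern of this gadget, and put $K=L+2t\le10N$.

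Let $Y=Y_1\times Y_2$, where $|Y_2|=Q$ and $L^{B_0}\le|Y_1|<2L^{B_0}$. Here $B_0\ge3$ is an absolute constant chosen below. The code $\calC$ has each nonzero $(g,\beta_1,\beta_2)\in G\times Y_1\times Y_2$ as a row with multiplicity $m(g)$, with two exceptions:
\begin{itemize}
\item if $\beta_1=0$ and $g=0$, the multiplicity is $K$;
\item if $\beta_1=0$ and $g=(0,h_i,0)$ for some $i$, the multiplicity is $0$.
\end{itemize}
Only $N+1$ elements of $X$ occur in the support of $m$. So the rows can be listed in the stated time, and the bounds on $n$ and $k$ hold.

\emph{Completeness.} Suppose $\sum_is_i\chi_{h_i}\le t$ everywhere. Set $\sigma_{2i-1}=\sigma_{2i}=s_i$, and set the other signs to $1$. This $\sigma$ is compatible. For $u=(z,x,v)\in G$, define the measure
\[
 \mu(u,y_1,y_2)=\one[y_2=0]\left(\one[y_1=0]\,\nu_\sigma(u)+\frac{2\bigl(t-\sum_is_i\chi_{h_i}(x)\bigr)}{|G||Y_1|}\right).
\]
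The first term contributes $\widehat{\nu_\sigma}(g)$ to $\widehat\mu(g,\beta_1,\beta_2)$. The second contributes only at the exceptional frequencies and at zero. When $\beta_1=0$, it adds $2t$ to the coefficient $L$ at $g=0$, and it cancels the coefficient $2s_i$ at $g=(0,h_i,0)$. By \eqref{eq:complete}, $\mu$ is admissible. Its mass is $K$.

\emph{Soundness.} Suppose that $\Delta(\calC_0)\ge t+1$ and that some admissible $\mu$ has mass $D\le\sqrt Q$. By \eqref{eq:slices}, its slices $\mu_y$, for $y=(y_1,y_2)$, satisfy
\[
 E(0)\le L^2+\frac{K^2}{|Y_1|}+\frac{D^2}{|Y_1|Q}.
\]
The second exception only lowers multiplicities from $2$ to $0$. So the slices form an $\eta$-solution with $\eta=(K^2+1)/|Y_1|\le 2L^{2-B_0}$. Apply Theorem~\ref{thm:structure}.

We first extract signs from each slice. By \eqref{eq:forbidden}, $f_{h_i,y}$ is constant on each pair $\{z,z+d_i\}$. Let $w_{i,y}$ be its value on the pair $\{a_{2i-1}+b_y,a_{2i}+b_y\}$, and let $s_{i,y}$ be the sign of $w_{i,y}$. By the independence of the addresses, every other pair contains a point outside $A+b_y$. At such a point $|f_{h_i,y}|\le p_y=e_y$. Consequently,
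\begin{equation}\label{eq:pair}
 \|f_{h_i,y}\|^2\le2w_{i,y}^2+2\|e_y\|^2,\qquad
 \Bigl|\sum_zf_{h_i,y}(z)-2w_{i,y}\Bigr|\le2\|e_y\|_1 .
\end{equation}
Since $|J_{h_i}|=2$, the first inequality and part 1 of Theorem~\ref{thm:structure} give
\[
 \sum_yw_{i,y}^2\ge1-\frac\eta2-\sum_y\|e_y\|^2 .
\]
Also $|w_{i,y}|\le c_y+\|e_y\|$, and hence
\[
 \sum_y\bigl(c_y+\|e_y\|-|w_{i,y}|\bigr)^2\le\sum_y\bigl(c_y+\|e_y\|\bigr)^2-\sum_yw_{i,y}^2 .
\]
The first sum on the right differs negligibly from $1$. It follows that $\sum_y(c_y-|w_{i,y}|)^2$ is negligible, uniformly in $i$.

Next consider the rescaled marginal of $\mu_y$ on $X$,
\[
 \phi_y(x)=|X|\sum_{z,v}\mu_y(z,x,v)=\|p_y\|_1+\sum_{i=1}^N\chi_{h_i}(x)\sum_zf_{h_i,y}(z).
\]
The second equality is Fourier inversion, as $m(0,\xi,0)=0$ for $\xi\notin\{0,h_1,\dots,h_N\}$. By \eqref{eq:pair}, for every $x$,
\[
 \Bigl|\phi_y(x)-c_y\Bigl(L+2\sum_is_{i,y}\chi_{h_i}(x)\Bigr)\Bigr|
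 \le\lambda_y,\qquad\text{where }\lambda_y=(2N+1)\|e_y\|_1+2\sum_i\bigl|c_y-|w_{i,y}|\bigr| .
\]
By Cauchy--Schwarz, $\sum_y\lambda_y^2$ is negligible. Call $y$ \emph{good} if $\lambda_y\le c_y$. The remaining $y$ contribute at most $\sum_y\lambda_y^2$ to $\sum_yc_y^2$. We can therefore fix the absolute constant $B_0$ so large that
\begin{equation}\label{eq:good}
 \sum_{y\text{ good}}c_y^2\ge1-\frac1{K+1}.
\end{equation}
By Lemma~\ref{lem:measure}, every signed sum $\sum_is_i\chi_{h_i}$ reaches $t+1$ somewhere, and it is never below $-N$. As $N\ge2$ and $K\le10N$, each good $y$ satisfies
\begin{equation}\label{eq:maxmin}
 \max_x\phi_y(x)\ge(K+1)c_y,\qquad
 \min_x\phi_y(x)\ge(6N-1)c_y\ge\frac{K+1}2\,c_y .
\end{equation}

Finally we add up the slices that share a value of $y_2$. The second exception says that $\widehat\mu((0,h_i,0),0,\beta_2)=0$ for all $\beta_2$. By inversion on $Y_2$, we get $\sum_{y_1}\widehat{\mu_{(y_1,y_2)}}(0,h_i,0)=0$ for all $y_2$. Thus $\sum_{y_1}\phi_{(y_1,y_2)}$ is a constant function of $x$. Its value $M(y_2)$ is the total mass of $\mu$ over $y_2$, and Parseval's identity gives
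\begin{equation}\label{eq:budget}
 \sum_{y_2}M(y_2)^2=\frac1Q\sum_{\beta_2}\widehat\mu(0,0,\beta_2)^2\le K^2+\frac{D^2}Q\le K^2+1 .
\end{equation}
Fix a value of $y_2$ over which there is a good $y$. Among these good $y$, let $y^*$ have the largest coefficient $c=c_{y^*}$, and let $c'$ be the sum of the other coefficients. Evaluate the constant function at a maximizer of $\phi_{y^*}$. All $\phi_y$ are nonnegative, so \eqref{eq:maxmin} gives $M(y_2)\ge(K+1)(c+c'/2)$. Therefore
\[
 M(y_2)^2\ge(K+1)^2(c^2+cc')\ge(K+1)^2\sum_{y_1:\,(y_1,y_2)\text{ good}}c_{(y_1,y_2)}^2 .
\]
Summing over $y_2$ and using \eqref{eq:good} yields $\sum_{y_2}M(y_2)^2\ge K^2+K$. This contradicts \eqref{eq:budget}.
\end{proof}

\thmpoly*
\begin{proof}
Deleting an identically zero coordinate lowers the covering radius by exactly one. So by Theorem~\ref{thm:known} and Lemma~\ref{lem:measure}, it is $\SigmaTwo$-hard to decide whether $\Delta(\calC_0)\le t$, for a code $\calC_0$ with nonzero rows $h_1,\dots,h_N$ and an integer $-1\le t\le N$.

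We may assume that the rows are distinct. Indeed, replace $h_i$ by the two rows $(h_i,\mathbf e_i)$ and $(0,\mathbf e_i)$, where $\mathbf e_i$ is the $i$th unit vector of $\FF_2^N$. If these receive signs $s_i$ and $s_i'$, maximizing the signed sum over the new variables leaves
\[
 \sum_i|s_i\chi_{h_i}+s'_i|=N+\sum_is_is'_i\chi_{h_i}.
\]
Thus $\Delta$ increases by exactly $N$, and we increase $t$ accordingly. A direct sum with $\FF_2$ adds one to the length and to $\Delta$. So, writing $N$ again for the length, we may also assume that $0\le t\le N$ and that $N$ exceeds any given constant.

Let $B$ be as in Lemma~\ref{lem:amplify}, and fix an integer $a\ge\max\{(B+2)/\epsilon,\,2/\delta\}$. Apply the lemma with $Q$ the least power of two that is at least $N^a$. Take the direct sum of the resulting code with $\FF_2^{10N}$. For large $N$, this gives a code of length $n'$ and dimension $k'$ with
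\[
 Q\le n'\le N^{B+1}Q,\qquad10N\le k'\le12N .
\]
If $\Delta(\calC_0)\le t$, its optimal excess is at most $10N\le k'$. Otherwise the excess is at least $\sqrt Q/2\ge\sqrt{k'n'}/N^{B+2}$.

Output the direct sum of $r$ copies of this code, where $r$ is the least positive integer with $r^{1-\delta}\ge(n')^\delta/k'$. The number $r$ is polynomial in $N$. Since $(n')^\delta\ge N^2\ge k'$, the parameters $n=rn'$ and $k=rk'$ satisfy $n^\delta\le k\le2n^\delta$. By additivity, the optimal excess is at most $k$ in the first case. In the second it is at least $\sqrt{kn}/N^{B+2}\ge n^{-\epsilon}\sqrt{kn}$.
\end{proof}

\subsection{The approximation threshold}

To analyse the algorithm we need a lower bound on the optimal excess. The following is the sum-free set argument of Crowston, Gutin, Jones, Kim and Ruzsa~\cite{CGJKR} for systems of linear equations, in the form we require.

\begin{lemma}\label{lem:lower}
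If the rows of odd multiplicity span a space of dimension $r$, then $\Delta(\calC)\ge r/\log(n+1)$.
\end{lemma}
\begin{proof}
Fix $s$ and write $F_s=\sum_{g\in\Gamma}w_g\chi_g$ with nonzero integer coefficients. The set $\Gamma$ has at most $n$ elements and contains every row of odd multiplicity. At most $(n+1)^\ell$ vectors are sums of $\ell$ or fewer elements of $\Gamma$. Hence some vector in its span has a shortest representation $h_1+\dots+h_\ell$ by elements of $\Gamma$ with $\ell\ge r/\log(n+1)$.

By minimality, the $h_j$ are linearly independent, and no sum of two or more of them lies in $\Gamma$. Average $F_s$ over the affine subspace on which $\chi_{h_j}$ equals the sign of $w_{h_j}$ for all $j$. Every other character in $\Gamma$ averages to zero. So the average is $\sum_j|w_{h_j}|\ge\ell$, and $\max F_s\ge\ell$.
\end{proof}

Algorithm~\ref{alg} peels off successive bases, as Nagamochi and Ibaraki~\cite{NI} do with forests, and samples the early layers with higher probability. Non-uniform sampling of this kind is standard in sparsification~\cite{BK,KPS}.

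\begin{algorithm}[ht]
\Input{The nonzero rows $g_1,\dots,g_n$ of a generator matrix.}
\Output{A set $S\subseteq[n]$.}
Form as many disjoint pairs of coordinates with equal rows as possible.\;
$S\leftarrow$ one coordinate from each pair\;
$T\leftarrow$ the unpaired coordinates;\quad $r\leftarrow$ the rank of their rows;\quad $j\leftarrow1$\;
\While{$T\ne\emptyset$}{
 Choose $T_j\subseteq T$ whose rows are a basis for the span of the rows in $T$.\;
 $\theta_j\leftarrow\min\{1/2,\sqrt{2r/j}\}$\;
 Add each element of $T_j$ to $S$ independently with probability $1/2+\theta_j$.\;
 $T\leftarrow T\setminus T_j$;\quad $j\leftarrow j+1$\;
}
\Return $S$\;
\caption{Approximating the minimum excess}\label{alg}
\end{algorithm}

\thmapprox*
\begin{proof}
\emph{Part 1.} Apply Theorem~\ref{thm:poly} with both of its parameters equal to a rational $\delta\in(0,\epsilon/2]$. The ratio between the two bounds on the excess is
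\[
 n^{-\delta}\sqrt{n/k}\ge n^{1/2-3\epsilon/4}/\sqrt2,
\]
which exceeds $n^{1/2-\epsilon}$ for large $n$. So the size of a single approximate solution separates the two cases.

\emph{Part 2.} Suppose there is a polynomial-time algorithm for every $c$. Given a rational $\delta>0$, apply Lemma~\ref{lem:np} with $Q=2^{\lceil L^\delta\rceil}$, so that $\log n\ge L^\delta$. The ratio between the two bounds on $\Delta$ is at least $\sqrt n/L^{2B+1}$. For $c=(2B+2)/\delta$ and large $L$, this exceeds $\max\{1,\sqrt n/\log^cn\}$. Hence monotone $\NAE$ can be decided in time $2^{O(L^\delta)}$. As $\delta$ is arbitrary, $\NP\subseteq\bigcap_{\delta>0}\DTIME(2^{n^\delta})$.

\emph{Part 3.} We analyse Algorithm~\ref{alg}. On the paired coordinates, $S$ retains exactly half the weight of each codeword and has no excess. If all coordinates are paired, $S$ is optimal. Otherwise there are $n'\ge1$ unpaired coordinates, and $r\ge1$.

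The restriction of $\calC$ to the unpaired coordinates has $2^r-1$ nonzero words. Fix one, of weight $w$, and let $T_J$ be the last layer on which it is nonzero. The rows of each earlier layer span the rows of $T_J$. So the word is nonzero on every earlier layer, and $w\ge J$. Each coordinate in its support is kept with probability at least $1/2+\theta_J$. If $\theta_J=1/2$, all of them are kept. Otherwise Hoeffding's inequality bounds the probability of keeping fewer than $w/2$ by
\[
 \exp(-2w\theta_J^2)\le e^{-4r}.
\]
Thus $S$ fails to be a sparsifier with probability at most $2^re^{-4r}<0.04$.

List the unpaired coordinates layer by layer. Each layer has at most $r$ elements, so the $i$th coordinate lies in a layer of index at least $i/r$. The expected excess is therefore at most
\[
 \sum_{i=1}^{n'}r\sqrt{2/i}\le2\sqrt2\,r\sqrt{n'} .
\]
By Hoeffding's inequality, the excess is more than $\sqrt{n'}$ above its expectation with probability at most $e^{-2}<0.14$. Hence, with probability at least $0.82$, the output is a sparsifier of excess at most $4r\sqrt n$. Rounding the sampling probabilities to $O(\log n)$ bits keeps this probability above $2/3$. By Lemma~\ref{lem:lower} the optimal excess is at least $r/(2\log(n+1))$, which gives the factor $8\sqrt n\log(n+1)$.
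\end{proof}

\end{document}
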